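# Fiducial Acceptance Sampling in Convex Nonparametric Models: A Bernstein–von Mises Theorem with a Sharp Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui and Hannig obtain fiducial inference for partially identified effects by drawing random lower bounds for the cells of a table and keeping the draws that the causal model can satisfy. Their Bernstein–von Mises theorem concerns eight cells and interior points of the model, where almost every draw is kept. The same rule makes sense for any compact class of densities, and we analyze it when the conditioning is not negligible. The results depend on an $L_1$ bracketing complexity $d_n$. In every correctly specified model, the fiducial distribution concentrates within Hellinger distance of order $\{(d_n+1)/n\}^{1/2}$ of the truth $q$. Suppose the model is convex and contains $q(1\pm\delta\psi)$, where $\psi$ is the influence function of a linear functional and has variance $\sigma^2$. Then the fiducial law of that functional is within expected Kolmogorov distance $6(d_n+1)/(\delta\sigma\sqrt n)$ of the efficient normal law. The resulting condition $d_n=o(\sqrt n)$ cannot be relaxed to $d_n=O(\sqrt n)$, because the conclusion fails for the mean of a Lipschitz density. Under smoothness and interiority conditions, we obtain efficient fiducial inference for sharp instrumental variable bounds under monotonicity and for sharp mediation bounds, both with continuous outcomes.

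**Keywords:** Acceptance Sampler, Bernstein–von Mises Theorem, Convex Model, Fiducial Inference, Partial Identification, Stein's Method

## 1 Introduction

Fiducial inference seeks a distribution on the unknowns of a model without using a prior (Fisher, 1930; Hannig et al., 2016). Its usual frequentist justification is a Bernstein–von Mises theorem. General theorems of this kind exist for smooth parametric models (Borgert and Hannig, 2024). Infinite-dimensional problems have been treated one model at a time, each with its own data generating equation (Cui and Hannig, 2019; Cui et al., 2024, 2026).

Cui and Hannig (2025) propose a different recipe for causal models with three binary variables. They draw the multinomial random set of Lawrence et al. (2024), accept it if it meets the model, and optimize the estimand over the intersection. Only a feasibility check is needed, and the latent distribution need not be identified.

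Their Bernstein–von Mises theorem assumes that the model contains an open neighborhood of the true table. The acceptance rate then tends to one, and the conditioning has no effect in the limit. This excludes models with observable equality constraints, such as balance of covariates across randomized arms. Continuous outcomes are also outside their framework, and their mediation example dichotomizes a depression score.

This paper asks when conditioning on acceptance gives correct inference in general. Attach a uniform variable to each observation, and accept the draw if some density in the model lies above all of these variables. For a table, this is the sampler of Cui and Hannig (2025). We obtain three results, stated in terms of the bracketing complexity $d_n$ defined in (1).

First, for every compact model containing the truth, the fiducial distribution concentrates near the truth. The acceptance rate of a submodel gives a test that is valid at every sample size.

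Second, for convex models we prove a Bernstein–von Mises theorem with an explicit error of order $d_n/\sqrt n$. It applies to any linear functional whose influence function is a feasible direction of perturbation with both signs. The limit is efficient, so the sampler makes full use of the model's constraints. An extension covers nonlinear sharp bounds under a remainder condition.

Third, the threshold is sharp. For Lipschitz densities $d_n=O(\sqrt n)$, and at certain interior points the fiducial distribution of the mean is displaced by at least a constant multiple of $n^{-1/2}$.

The construction itself has a history. It combines, by Dempster's rule, the likelihood-based belief functions that Shafer (1976, Chapter 11) assigns to single observations; see Walley (1987). Its auxiliary variables are those of the slice sampler of Damien et al. (1999). For a mean in the unconstrained model, its Dirichlet version is known to be exactly valid and asymptotically efficient (Vlassis and Thomas, 2026; Ming et al., 2026). We know of no earlier limit theory under general model constraints.

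The corresponding Bayesian theorems require prior mass and change of measure conditions, which are checked prior by prior (Ghosal et al., 2000; Castillo and Rousseau, 2015). Rosa (2026) derives semiparametric Bernstein–von Mises theorems by Stein's method, which we also use. Our proofs borrow three further ideas:

- perturbation toward a fixed point of a convex model (van de Geer, 2000; Hartigan, 2004);
- the entropy argument behind the inequality of Han (1978);
- the likelihood ratio bounds of Barron and Cover (1991).

The new step is Lemma 3.1, which compares the derivative of an $n$-dimensional volume with a score statistic.

Section 2 defines the generalized fiducial distribution (GFD), and Section 3 states the theory. Sections 4 and 5 treat instrumental variable (IV) and mediation models. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 A fiducial framework for general models

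### 2.1 Preliminaries

The observations are $O_i=(C_i,X_i)$, $i=1,\dots,n$. The $C_i$ are fixed and may be instruments, exposures or constants. The $X_i$ are independent, with densities $q(C_i,\cdot)$ relative to a $\sigma$-finite measure $\mu$.

A model $\mathcal F$ is a set of functions $f$ such that each $f(c,\cdot)$ is a probability density. Write
$$
\nu=\frac1n\sum_{i=1}^n\delta_{C_i}\otimes\mu,\qquad h^2(f,g)=\int(\sqrt f-\sqrt g)^2\,d\nu .
$$
Throughout, $\mathcal F$ is compact and metrizable under pointwise convergence. By Scheffé's lemma, $h(f,q)$ and $\int\psi f\,d\nu$ are then continuous in $f$ for bounded $\psi$. This convention ensures measurability and the attainment of extrema.

An *$\varepsilon$-cover* is a finite set $\mathcal B$ of nonnegative functions with $\int b\,d\nu\le1+\varepsilon$, such that every $f\in\mathcal F$ lies everywhere below some $b\in\mathcal B$. The upper ends of $L_1(\nu)$ brackets of size $\varepsilon$ form such a cover. Define
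$$
d_n=\inf\{n\varepsilon+\log\#\mathcal B:\ \varepsilon\ge0,\ \mathcal B\text{ an }\varepsilon\text{-cover of }\mathcal F\}.\tag{1}
$$

Three cases indicate its size.

- For any model of a table with $J$ cells, rounding up to multiples of $1/n$ gives $d_n\le J\{1+\log(n+1)\}$.
- For normal location mixtures over a compact interval, $d_n=O(\log^2n)$ (Ghosal and van der Vaart, 2001).
- Let $\|\cdot\|_s$ be the Hölder norm of order $s$ on $[0,1]^k$. A ball in this norm has uniform entropy $O(\varepsilon^{-k/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), so its submodels satisfy
$$
d_n=O(n^{k/(k+s)}).\tag{2}
$$
Additional coordinates with finitely many values change only the constant.

### 2.2 GFD by acceptance

For closed $\mathcal A\subset\mathcal F$ and $v\in[0,\infty)^n$, put
$$
\mathcal S(v)=\{f\in\mathcal F:\ v_i\le f(O_i)\text{ for all }i\},\qquad
\mathcal V(\mathcal A)=\{v:\ \mathcal S(v)\cap\mathcal A\ne\emptyset\}.
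$$
Let $V^*$ be uniform on $\mathcal V(\mathcal F)$. The GFD is the law of the random set $\mathcal S^*=\mathcal S(V^*)$. Stars mark fiducial randomness with the data held fixed, and $|\cdot|$ denotes Lebesgue volume. If $q\in\mathcal F$, then $|\mathcal V(\mathcal F)|\ge\prod_iq(O_i)>0$ almost surely, so the GFD is well defined.

Suppose an estimand has sharp bounds $\theta_L(f)$ and $\theta_U(f)$ when the observed density is $f$. Its fiducial bounds are generated as follows.

> **Algorithm 1: An acceptance sampler for a general model.**
> 1. Draw independent $V_i^*\sim\text{Uniform}(0,\max_{f\in\mathcal F}f(O_i))$, $i=1,\dots,n$.
> 2. If $\mathcal S(V^*)$ is empty, return to step 1.
> 3. Output $\inf_{f\in\mathcal S^*}\theta_L(f)$ and $\sup_{f\in\mathcal S^*}\theta_U(f)$.

For a table, one may equally start from Uniform$(0,1)$ variables. Only the largest variable in each cell matters, and it is Beta$(n_{cdy},1)$, where $n_{cdy}$ is the cell count. Conditioning these maxima on feasibility is the definition in Cui and Hannig (2025, Section 2.3).

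When $\mathcal F$ is convex, $\mathcal V(\mathcal F)$ is a convex body. Steps 1 and 2 can then be replaced by hit-and-run sampling (Lovász and Vempala, 2006), which uses the same feasibility check.

### 2.3 The acceptance rate

Let additional assumptions define a closed submodel $\mathcal A\subset\mathcal F$. Its acceptance rate is
$$
\operatorname{Acc}(\mathcal A)=P^*(\mathcal S^*\cap\mathcal A\ne\emptyset)=\frac{|\mathcal V(\mathcal A)|}{|\mathcal V(\mathcal F)|}.
$$
With $\mathcal F$ the saturated model of a table, this is the diagnostic of Cui and Hannig (2025).

## 3 Bernstein–von Mises theorems

The first result needs no convexity.

**Theorem 3.1.** *Let $q\in\mathcal F$, and let $\mathcal A\subset\mathcal F$ be closed.*

1. *If $h(f,q)\ge r$ for all $f\in\mathcal A$, then $\mathbb E\operatorname{Acc}(\mathcal A)\le\exp(d_n-nr^2/4)$.*
2. *If $q\in\mathcal A$, then $P\{\operatorname{Acc}(\mathcal A)\le\alpha e^{-d_n}\}\le\alpha$ for every $\alpha\in(0,1)$.*

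Taking $\mathcal A=\{f:h(f,q)\ge r\}$ shows that the whole set $\mathcal S^*$ lies within distance of order $\{(d_n+1)/n\}^{1/2}$ of $q$. Part 2 gives a level $\alpha$ test of any closed submodel, including one with empty interior. By part 1, its power tends to one when $nr^2-8d_n\to\infty$.

For normality we need to know how a volume changes when the densities are moved toward a fixed function. Let $\pi_i$ be the projection that deletes coordinate $i$. Let $\mathbb E_K$ denote expectation for $V$ uniform on $K$.

**Lemma 3.1.** *Let $q\in\mathcal F$, let $a$ be a fixed function with $0\le a\le2$, and put $g=aq$. For compact convex $K\subset\mathcal V(\mathcal F)$ with $|K|>0$, define*
$$
D(K)=\sum_{i=1}^ng(O_i)\frac{|\pi_iK|}{|K|}-n .
$$

1. *As $\lambda\downarrow0$,*
$$
\Big|(1-\lambda)K+\lambda\prod_i[0,g(O_i)]\Big|\ge|K|\{1+\lambda D(K)+o(\lambda)\}.
$$
2. *Fix an $\varepsilon$-cover with positive weights $w_b$ summing to one, and let $w(f)=\max\{w_b:b\ge f\}$. There is a function $\Lambda\ge0$ of the data, with $\mathbb E\Lambda\le1/e$, for which the following holds almost surely. For every such $K$ and every measurable selection $f_v\in\mathcal S(v)$,*
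$$
D(K)\ge\sum_{i=1}^n\{a(O_i)-1\}-n\,\mathbb E_K\!\int a(f_V-q)\,d\nu-\Delta,
$$
*where $\Delta=2n\varepsilon+2\Lambda+4\,\mathbb E_K\log\{1/w(f_V)\}$.*

The main theorem uses one assumption.

**Assumption 1 (Feasible direction).** *The model $\mathcal F$ is convex. The function $\psi$ and the number $\delta>0$ satisfy $|\delta\psi|\le1$, $q(1\pm\delta\psi)\in\mathcal F$, and $\sigma^2=\int\psi^2q\,d\nu>0$.*

It follows that $q\in\mathcal F$ and that each $\psi(O_i)$ has mean zero. Write
$$
\Psi(f)=\int\psi f\,d\nu,\qquad\hat\psi=\frac1n\sum_{i=1}^n\psi(O_i),\qquad l^*=\min_{\mathcal S^*}\Psi,\qquad u^*=\max_{\mathcal S^*}\Psi .
$$

**Theorem 3.2.** *Under Assumption 1, for every $n$,*
$$
\mathbb E\,\sup_z\left|P^*\!\left\{\frac{\sqrt n\,(l^*-\hat\psi)}{\sigma}\le z\right\}-\Phi(z)\right|\le\frac{6(d_n+1)}{\delta\sigma\sqrt n},\tag{3}
$$
*where $\Phi$ is the standard normal distribution function. The same bound holds for $u^*$.*

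The densities need not be bounded away from zero. The model may have infinitely many equality constraints, and $q$ may lie on its boundary in directions other than $\psi$.

**Remark 1.** A model in which a latent variable $U$, independent of $C$, has an unrestricted distribution is convex. If $\varphi(U)$ is bounded with mean zero, the latent law can be multiplied by $1\pm\delta\varphi$. Hence every nonzero function $\psi(o)=\mathbb E\{\varphi(U)\mid O=o\}$ satisfies Assumption 1 with $\delta=1/\sup|\varphi|$.

Sharp bounds are often nonlinear, and their influence functions may be only approximately feasible. The next theorem allows for both. The model may depend on $n$.

**Theorem 3.3.** *Let $\theta$ be a Borel functional on $\mathcal F$. Suppose $(\psi_n,\delta_n)$ satisfy Assumption 1, with $\sigma_n\to\sigma\in(0,\infty)$ and $(d_n+1)/(\delta_n\sqrt n)\to0$. Suppose also that, for some $r_n$ with $nr_n^2-4d_n\to\infty$,*
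$$
\sup_{f\in\mathcal F:\,h(f,q)\le r_n}\Big|\theta(f)-\theta(q)-\int\psi_nf\,d\nu\Big|=o(n^{-1/2}).\tag{4}
$$
*Put $\hat\theta=\theta(q)+n^{-1}\sum_i\psi_n(O_i)$, and let $\theta^*$ be either $\inf_{\mathcal S^*}\theta$ or $\sup_{\mathcal S^*}\theta$. Then:*

1. *$\sqrt n\{\hat\theta-\theta(q)\}$ converges in distribution to $N(0,\sigma^2)$.*
2. *The fiducial law of $\sqrt n(\theta^*-\hat\theta)$ converges to $N(0,\sigma^2)$ in probability.*
3. *For $\alpha\in(0,1)$, the fiducial $\alpha$-quantile of $\theta^*$ exceeds $\theta(q)$ with probability tending to $\alpha$.*

The variance $\sigma^2$ is efficient. The submodels $q(1+t\psi_n/\sqrt n)$ have limiting information $\sigma^2$ and move $\theta$ by $t\sigma^2/\sqrt n+o(n^{-1/2})$. By the convolution theorem, no regular estimator has a smaller asymptotic variance.

If both sharp bounds satisfy Theorem 3.3, take the $\alpha/2$ quantile of the fiducial lower bound and the $1-\alpha/2$ quantile of the fiducial upper bound. The interval between them covers the identified set with asymptotic probability at least $1-\alpha$.

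Finally, $d_n=o(\sqrt n)$ cannot be replaced by $d_n=O(\sqrt n)$, even for a mean.

**Theorem 3.4.** *Let $\mathcal F$ be the densities on $[0,1]$ with Lipschitz constant at most $1/2$, so that $d_n=O(\sqrt n)$. Let the $X_i$ have density*
$$
q(x)=1+(1/2-\eta)(x-1/2),
$$
*where $\eta>0$ is fixed and sufficiently small. Then $\psi(x)=x-\mathbb EX_1$ satisfies Assumption 1 with a fixed $\delta$. Nevertheless,*
$$
P\left\{\sqrt n\,\mathbb E^*(u^*-\hat\psi)\le-\tfrac1{100}\right\}\to1,
$$
*and the Kolmogorov distance for $l^*$ in (3) exceeds a positive constant with probability tending to one.*

Even the upper endpoint is shifted downward, so the failure is a bias and is not explained by the width of $\mathcal S^*$. Flatter densities have more Lipschitz perturbations, and the additional volume pulls the GFD toward them.

## 4 Example 1: IV models

### 4.1 A model with covariates and a continuous outcome

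Let $C=Z$ be a binary instrument, with arm proportions $\rho_z=n_z/n$. Let $X=(W,A,Y)$ consist of baseline covariates $W\in[0,1]^{k-1}$, a binary treatment $A$, and an outcome $Y\in[0,1]$. Assume that $Z$ is randomized, that the exclusion restriction holds, and that there are no defiers.

The density $f(z,w,a,y)$ then has the same $W$-marginal in both arms, and
$$
f(1,w,1,y)\ge f(0,w,1,y),\qquad f(0,w,0,y)\ge f(1,w,0,y)\tag{5}
$$
(Balke and Pearl, 1997; Kitagawa, 2015). Let $\mathcal F$ be the densities that satisfy these restrictions and $\|f(z,\cdot,a,\cdot)\|_s\le R$ for all $z,a$. This model is convex. Theorem 3.1, applied within the Hölder ball, tests the restrictions.

### 4.2 Fiducial bounds on the average treatment effect

The sharp bounds on $\mathbb E(Y_1-Y_0)$ have the form
$$
\theta(f)=\mathbb E_f(\gamma_1\mid Z=1)-\mathbb E_f(\gamma_0\mid Z=0)
$$
(Heckman and Vytlacil, 1999). For the lower bound, $\gamma_1=AY$ and $\gamma_0=(1-A)Y+A$. For the upper bound, $\gamma_1=AY+1-A$ and $\gamma_0=(1-A)Y$. Set $\bar\gamma_z(w)=\mathbb E_q(\gamma_z\mid Z=z,W=w)$ and
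$$
\psi(z,x)=\frac{2z-1}{\rho_z}\{\gamma_z(x)-\bar\gamma_z(w)\}+\bar\gamma_1(w)-\bar\gamma_0(w)-\theta(q).\tag{6}
$$

**Proposition 4.1.** *Let $s>k$, and let $\rho_0,\rho_1$ stay bounded away from zero. Suppose $q\in\mathcal F$ is positive, satisfies (5) strictly everywhere, and has Hölder norms below $R$. For either fiducial bound $\theta^*$, the expected Kolmogorov distance between the fiducial law of $\sqrt n\{\theta^*-\theta(q)-\hat\psi\}/\sigma$ and $N(0,1)$ is $O(n^{-(s-k)/(2s+2k)})$, where*
$$
\sigma^2=\sum_{z=0}^1\frac{\mathbb E\operatorname{Var}(\gamma_z\mid Z=z,W)}{\rho_z}+\operatorname{Var}\{\bar\gamma_1(W)-\bar\gamma_0(W)\}.
$$

This is the variance of optimal covariate adjustment (Hahn, 1998). Algorithm 1 attains it without fitting a regression, by accepting only draws that are compatible with balance of $W$.

## 5 Example 2: mediation analysis

### 5.1 A model with a continuous outcome

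Let $C=E$ be a randomized binary exposure, and let $X=(M,Y)$ with $M$ binary and $Y\in[0,1]$. Assume that $Y_{e,m}$ is independent of $M_e$. No cross-world independence is assumed.

With $p_m(f)=P_f(M=m\mid E=0)$, the sharp upper bound on $\mathbb E(Y_{1,M_0})$ is
$$
\theta_U(f)=\sum_{m=0}^1\ \min_{0\le y\le1}\Big[y\,p_m(f)+\mathbb E_f\{(Y-y)_+\mid E=1,M=m\}\Big].\tag{7}
$$
A term whose conditioning event has probability zero is read as $p_m(f)$. The lower bound is one minus the upper bound for the outcome $1-Y$.

These are the trimming bounds of Horowitz and Manski (1995). For binary $Y$ they reduce to the bounds of Robins and Richardson (2010). They follow from
$$
Y_{1,m}1\{M_0=m\}\le y\,1\{M_0=m\}+(Y_{1,m}-y)_+ .
$$
Equality holds at the minimizing $y$ when $\{M_0=m\}$ selects the top fraction $p_m$ of $Y_{1,m}$. This can be arranged for both values of $m$ at once, with the other potential outcomes drawn independently.

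### 5.2 Fiducial bounds on the cross-world mean

The causal assumptions do not restrict the observed law. We therefore take $\mathcal F$ to be all densities with $\|f(e,m,\cdot)\|_s\le R$ for all $e,m$.

**Proposition 5.1.** *Let $s>1$, and let the arm proportions converge to positive limits. Suppose $q$ is positive and has Hölder norms below $R$. Then conclusions 1–3 of Theorem 3.3 hold for both sharp bounds on $\mathbb E(Y_{1,M_0})$.*

The influence function here has a kink and is not itself a feasible direction. The proof uses a smoothed version of it.

## 6 Discussion

Conditioning on acceptance defines a fiducial distribution from the model alone. For convex models with $d_n=o(\sqrt n)$, it is asymptotically calibrated and efficient along feasible directions. Theorem 3.4 shows that no weaker order condition on $d_n$ suffices for all convex models. It does not say that every larger model fails.

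The results have three further limits. The normal approximation is proved only for convex models. It does not cover points where a sharp bound is not differentiable, or where the model blocks one sign of the influence function. Finally, the guaranteed Hellinger rate in Hölder classes is $n^{-s/(2s+2k)}$, which is slower than the minimax rate for estimating the whole density.

# Supplementary Material

## A Proof of Theorem 3.1

Fix an $\varepsilon$-cover $\mathcal B$, and put $R_b=\prod_ib(O_i)/q(O_i)$.

For part 1, keep only those $b$ that lie above some $f\in\mathcal A$. The boxes $\prod_i[0,b(O_i)]$ cover $\mathcal V(\mathcal A)$, and $|\mathcal V(\mathcal F)|\ge\prod_iq(O_i)$. Hence
$$
\operatorname{Acc}(\mathcal A)\le\min\Big\{1,\sum_bR_b\Big\}\le\sum_bR_b^{1/2}.
$$
If $b\ge f\in\mathcal A$, then $h^2(b,f)\le\int(b-f)\,d\nu\le\varepsilon$. The triangle inequality gives $h^2(b,q)\ge r^2/2-\varepsilon$, so
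$$
\int\sqrt{bq}\,d\nu=\tfrac12\Big\{\int b\,d\nu+1-h^2(b,q)\Big\}\le1+\varepsilon-r^2/4 .
$$
By independence and the inequality between arithmetic and geometric means, $\mathbb ER_b^{1/2}\le\exp(n\varepsilon-nr^2/4)$. Sum over $b$ and take the infimum over covers.

For part 2, $q\in\mathcal A$ gives $1/\operatorname{Acc}(\mathcal A)\le\sum_{b\in\mathcal B}R_b$. Since $\mathbb ER_b\le e^{n\varepsilon}$, we get $\mathbb E\{1/\operatorname{Acc}(\mathcal A)\}\le e^{d_n}$. Apply Markov's inequality. ∎

## B Proof of Lemma 3.1

*Part 1.* Adding a segment of length $\beta$ in direction $i$ to a convex body increases its volume by $\beta$ times the volume of its projection under $\pi_i$. Add the $n$ edges of the box one at a time. Projections can only grow, so the final volume is at least
$$
(1-\lambda)^n|K|+\lambda(1-\lambda)^{n-1}\sum_ig(O_i)|\pi_iK|.
$$
Expanding at $\lambda=0$ proves the claim.

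*Part 2.* Write $a_i=a(O_i)$. With the convention $0\log0=0$, define
$$
\xi_b=\sum_ia_i\log\frac{b(O_i)}{q(O_i)}-n\int a(b-q)\,d\nu,\qquad
\Lambda=\max\Big\{0,\ \log\sum_bw_be^{\xi_b/2}\Big\}.
$$
Since $x^p\le1+p(x-1)$ for $x\ge0$ and $0\le p\le1$,
$$
\mathbb E\left\{\frac{b(O_i)}{q(O_i)}\right\}^{a_i/2}\le1+\frac12\int\{a(b-q)\}(C_i,x)\,d\mu(x).
$$
Multiplying over $i$ and using $1+x\le e^x$ gives $\mathbb Ee^{\xi_b/2}\le1$. The inequality $\log x\le x/e$ then yields $\mathbb E\Lambda\le1/e$. By construction,
$$
\xi_b\le2\Lambda+2\log(1/w_b)\quad\text{for every }b.\tag{B.1}
$$

Now fix the data, and let $V$ be uniform on $K$. Let $B$ be the member of the cover above $f_V$ with the largest weight, with ties broken in a fixed order. Then $0\le V_i\le B(O_i)$.

Write $H$ for entropy and $I$ for mutual information. All differential entropies below are finite, because the densities involved are bounded and have bounded support. Since $H(V)=\log|K|$ and $H(V_{-i})\le\log|\pi_iK|$,
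$$
\begin{aligned}
\log\frac{|K|}{|\pi_iK|}&\le H(V_i\mid V_{-i})\le H(V_i\mid V_{<i})\\
&=H(V_i\mid V_{<i},B)+I(B;V_i\mid V_{<i})\\
&\le\mathbb E_K\log B(O_i)+I(B;V_i\mid V_{<i}).
\end{aligned}
$$
The information terms are nonnegative. By the chain rule they sum to $I(B;V)\le H(B)\le\mathbb E_K\log(1/w_B)$. Multiplying by $a_i\in[0,2]$ and summing gives
$$
\sum_ia_i\log\frac{|K|}{|\pi_iK|}\le\mathbb E_K\sum_ia_i\log B(O_i)+2\,\mathbb E_K\log(1/w_B).\tag{B.2}
$$

Apply $x\ge1+\log x$ to $x=q(O_i)|\pi_iK|/|K|$, and then use (B.2):
$$
D(K)\ge\sum_i(a_i-1)-\mathbb E_K\Big\{\xi_B+n\int a(B-q)\,d\nu+2\log(1/w_B)\Big\}.
$$
Finally, $\int a(B-f_V)\,d\nu\le2\varepsilon$. Together with (B.1), this proves part 2. ∎

## C Proof of Theorem 3.2

Put $N=\delta\sigma\sqrt n$. We may assume $N\ge6$ and $d_n<\infty$, since otherwise (3) is trivial.

*Step 1: the law of $l^*$.* Let $t_0=\min_{\mathcal F}\Psi$ and $K_t=\mathcal V(\{f\in\mathcal F:\Psi(f)\le t\})$. Then
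$$
F(t):=P^*(l^*\le t)=|K_t|/|\mathcal V(\mathcal F)|.
$$
Convexity of $\mathcal F$ gives $(1-\lambda)K_t+\lambda K_{t'}\subset K_{(1-\lambda)t+\lambda t'}$. Thus each $K_t$ is convex, and $F^{1/n}$ is concave on $[t_0,\infty)$ by the Brunn–Minkowski inequality.

It follows that $F$ is log-concave, and that it is positive and locally Lipschitz on $(t_0,\infty)$. So $l^*$ has a density apart from a possible atom at $t_0$. Since $g_\pm=q(1\pm\delta\psi)$ satisfy $\Psi(g_\pm)=\pm\delta\sigma^2$, we have $t_0\le-\delta\sigma^2$.

*Step 2: two differential inequalities.* Convexity also gives
$$
(1-\lambda)K_t+\lambda\prod_i[0,g_\pm(O_i)]\subset K_{t+\lambda(\pm\delta\sigma^2-t)}.
$$
By part 1 of Lemma 3.1 with $a=1\pm\delta\psi$, for almost every $t>t_0$,
$$
(\pm\delta\sigma^2-t)F'(t)\ge F(t)D_\pm(K_t).
$$

Apply part 2 with equal weights on an $\varepsilon$-cover $\mathcal B$. Take $f_v$ to be a measurable minimizer of $\Psi$ on the compact set $\mathcal S(v)$. Note that $\int a(f-q)\,d\nu=\pm\delta\Psi(f)$, and that $V^*$ given $l^*\le t$ is uniform on $K_t$. We obtain
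$$
(\pm\delta\sigma^2-t)F'(t)\ge\pm\delta n\,\mathbb E^*\big[(\hat\psi-l^*)1\{l^*\le t\}\big]-\Delta,\tag{C.1}
$$
where $\Delta=2n\varepsilon+4\log\#\mathcal B+2\Lambda_++2\Lambda_-$ does not depend on $t$.

Let $Z^*=\sqrt n(l^*-\hat\psi)/\sigma$ have distribution function $G$. Set
$$
Z_0=\frac{\sqrt n\,\hat\psi}{\sigma},\qquad\tau(z)=\frac{Z_0+z}{N},\qquad m(z)=-\mathbb E^*\big[Z^*1\{Z^*\le z\}\big].
$$
At $t=\hat\psi+\sigma z/\sqrt n$ we have $\tau(z)=t/(\delta\sigma^2)$. Dividing (C.1) by $N$ therefore gives, almost everywhere,
$$
(1-\tau)G'\ge m-\Delta/N,\qquad(1+\tau)G'\le m+\Delta/N.\tag{C.2}
$$
These inequalities also hold to the left of the support, where $G'=m=0$. Writing $x_-=\max(-x,0)$, they imply
$$
|G'-m|\le\Delta/N+\tau_-G'.\tag{C.3}
$$
At the possible atom, $\tau_-\ge1$.

*Step 3: Stein's equation.* For fixed $y$, let
$$
\varphi(z)=\sqrt{2\pi}\,e^{z^2/2}\,\Phi(\min\{z,y\})\{1-\Phi(\max\{z,y\})\}.
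$$
It solves $\varphi'(z)-z\varphi(z)=1\{z\le y\}-\Phi(y)$, and this equation defines $\varphi'(y)$. It satisfies $0<\varphi\le\sqrt{2\pi}/4$ and $|\varphi'|\le1$ (Chen et al., 2011, Lemma 2.3). It increases up to $y$, decreases afterwards, and vanishes at $\pm\infty$. Hence $\int|\varphi'|\le1.26$.

Fubini's theorem gives $\mathbb E^*Z^*\varphi(Z^*)=\int\varphi'm$. The atom contributes at most its mass to $|\mathbb E^*\varphi'(Z^*)|$. By (C.3),
$$
\begin{aligned}
|G(y)-\Phi(y)|&=\Big|\mathbb E^*\varphi'(Z^*)-\int\varphi'm\Big|\\
&\le\frac{1.26\Delta}{N}+\mathbb E^*\tau(Z^*)_-\le\frac{1.26\Delta+|Z_0|+m(0)}{N}.
\end{aligned}\tag{C.4}
$$

On $[0,1]$ we have $m(z)\ge m(0)-1$ and $1-\tau(z)\le1+|Z_0|/N$. Integrating the first inequality of (C.2) over this interval gives
$$
m(0)\le2+(|Z_0|+\Delta)/N .
$$
Substituting in (C.4) and using $N\ge6$,
$$
\sup_y|G(y)-\Phi(y)|\le\frac{1.43\Delta+1.17|Z_0|+2}{N}.
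$$
Now $\mathbb EZ_0^2=1$ and $\mathbb E\Delta\le4(n\varepsilon+\log\#\mathcal B)+4/e$. Taking expectations and then the infimum over covers gives the bound $(5.72\,d_n+5.28)/N$, which proves (3). Replacing $\psi$ by $-\psi$ gives the result for $u^*$. ∎

## D Proof of Theorem 3.3

Since $|\psi_n|/\sqrt n\le1/(\delta_n\sqrt n)\to0$, part 1 follows from the Lindeberg central limit theorem.

By Theorem 3.1, the fiducial probability that $\mathcal S^*\subset\{f:h(f,q)\le r_n\}$ tends to one in probability. On that event, (4) shows that $\theta^*-\theta(q)$ is within $o(n^{-1/2})$ of the corresponding extreme of $\int\psi_nf\,d\nu$ over $\mathcal S^*$. Theorem 3.2 gives part 2.

The fiducial $\alpha$-quantile is therefore $\hat\theta+\sigma\Phi^{-1}(\alpha)/\sqrt n+o_P(n^{-1/2})$. Part 3 follows from part 1. ∎

## E Proof of Theorem 3.4

Let $\mathcal F_L$ be the densities with Lipschitz constant at most $L$, and form $\mathcal V(\mathcal F_L)$ with $\mathcal F_L$ as the model. Put $\beta=1/2-\eta$ with $\eta\le0.05$, and let $Q=\prod_iq(X_i)$. Since $\beta<1/2$, Assumption 1 holds for small $\delta$. Below, $c$ denotes constants that depend on neither $n$ nor $\eta$.

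*Step 1: a bound on the fiducial mean.* Take $a=1-\psi/2$ and $g=aq$. Using $\mathbb EX_1=1/2+\beta/12$, we find
$$
g'(x)=-\eta+\beta^2/24-\beta(x-1/2),
$$
so $g\in\mathcal F_{0.3}$. With $K=\mathcal V(\mathcal F_{1/2})$, it follows that
$$
(1-\lambda)K+\lambda\prod_i[0,g(X_i)]\subset\mathcal V(\mathcal F_{1/2-0.2\lambda}).
$$

By the Brunn–Minkowski inequality, $\log|\mathcal V(\mathcal F_L)|$ is concave in $L$. The set on the right thus has volume at most $|K|e^{-0.4\lambda\Gamma}$, where
$$
\Gamma=\log|\mathcal V(\mathcal F_1)|-\log|K|.
$$
Part 1 of Lemma 3.1 gives $D(K)\le-0.4\Gamma$. Part 2, with $f_v$ a maximizer of $\Psi$, then gives
$$
n\,\mathbb E^*(u^*-\hat\psi)\le2\Delta-0.8\,\Gamma.\tag{E.1}
$$

*Step 2: the model is small near $q$.* Let
$$
\mathcal F'=\{f\in\mathcal F:\ f(1)-f(0)\ge1/2-2\eta\}.
$$
For $f\in\mathcal F$, the function $x/2-f(x)$ is nondecreasing, has integral $-3/4$, and increases by at most $1$. For $f\in\mathcal F'$ it increases by at most $2\eta$, so its values lie in a fixed interval of length $4\eta$.

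Monotone functions with values in $[0,1]$ have $L_1$ bracketing entropy at most $c/\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Take $\varepsilon=\sqrt{\eta/n}$. Then $\mathcal F'$ has an $\varepsilon$-cover of log cardinality at most $c\sqrt{\eta n}$, and $\mathcal F$ has one of log cardinality at most $c\sqrt{n/\eta}$. In Lemma 3.1, spread weight $1/2$ evenly over each cover.

The closure of $\mathcal F\setminus\mathcal F'$ is compact and excludes $q$, so it lies at positive Hellinger distance from $q$. By Theorem 3.1, $\mathbb EP^*(\mathcal S^*\not\subset\mathcal F')$ is exponentially small in $n$. Therefore
$$
\Delta\le c\sqrt{\eta n}+O_P(1).\tag{E.2}
$$

For the same reason, $|\mathcal V(\mathcal F')|/|K|\to1$ in probability. As in Section A, $\mathbb E\{|\mathcal V(\mathcal F')|/Q\}\le\exp(c\sqrt{\eta n})$. Hence
$$
\log(|K|/Q)\le c\sqrt{\eta n}+O_P(1).\tag{E.3}
$$

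*Step 3: the larger model is not small near $q$.* Divide $[0,1]$ into $J=\lceil\sqrt n\rceil$ equal intervals $I_j$, and let $\chi(x)=\sin(2\pi Jx)/(4\pi J)$. For every choice of signs, $q+\sum_j\pm\chi1_{I_j}$ belongs to $\mathcal F_1$.

The union of the corresponding boxes is a product over $j$ of unions of two boxes. Put $x_i=\chi(X_i)/q(X_i)$. Then $|\mathcal V(\mathcal F_1)|/Q\ge\prod_jQ_j$, where
$$
\begin{aligned}
Q_j&=\prod(1+x_i)+\prod(1-x_i)-\prod(1-|x_i|)\\
&\ge2-2\sum x_i^2-\exp\Big(-\sum|x_i|\Big).
\end{aligned}
$$
Products and sums run over the observations in $I_j$. The inequality holds because the first two products sum to at least $2\prod(1-x_i^2)^{1/2}$.

Each $\sum|x_i|$ has mean $n/(2\pi^2J^2)\to1/(2\pi^2)$, and its terms are $O(n^{-1/2})$. By Bernstein's inequality, with probability tending to one all $J$ sums lie in $[1/40,1/10]$. In that case $\sum x_i^2=O(n^{-1/2})$ uniformly in $j$, and $Q_j\ge1.02$ for all $j$ and large $n$. Thus, with probability tending to one,
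$$
\log\{|\mathcal V(\mathcal F_1)|/Q\}\ge\sqrt n/60.\tag{E.4}
$$

*Step 4: conclusion.* Combining (E.1)–(E.4), with probability tending to one,
$$
\sqrt n\,\mathbb E^*(u^*-\hat\psi)\le c\sqrt\eta-1/75+o_P(1).
$$
This proves the first assertion for small $\eta$. Since $l^*\le u^*$, the fiducial mean of $Z^*$ from Section C is at most $-1/(100\sigma)$ with probability tending to one.

The distribution function of $Z^*$ is log-concave. Suppose log-concave distribution functions $G$ converge uniformly to $\Phi$. For $z\le-1$,
$$
G(z)\le G(0)\{G(-1)/G(0)\}^{-z},
$$
so their negative parts are uniformly integrable. By Fatou's lemma, their means have nonnegative limit inferior. Log-concave distribution functions with mean at most $-1/(100\sigma)$ are therefore bounded away from $\Phi$, which proves the second assertion. ∎

## F Proof of Proposition 4.1

Every $f\in\mathcal F$ has a common $W$-marginal in the two arms. The terms involving $\bar\gamma_z$ therefore cancel when (6) is integrated, and
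$$
\int\psi f\,d\nu=\theta(f)-\theta(q).
$$

Each $\bar\gamma_z$ is a ratio of Hölder functions with positive denominator. So $\psi$ and $q\psi$ have Hölder norms bounded uniformly in $n$. In both arms, the $W$-marginal of $q(1\pm\delta\psi)$ is
$$
q_W(w)\big[1\pm\delta\{\bar\gamma_1(w)-\bar\gamma_0(w)-\theta(q)\}\big],
$$
where $q_W$ is the marginal under $q$. This integrates to one. Positivity, (5) and the norm bounds hold strictly at $q$, so they persist for a small fixed $\delta$.

Finally, $\sigma$ is bounded away from zero, because $\gamma_z$ is not a function of $W$. Assumption 1 holds, and Theorem 3.2 with (2) gives the stated rate. ∎

## G Proof of Proposition 5.1

By symmetry it suffices to treat $\theta_U$. Let $J_m(f,y)$ be the expression in square brackets in (7), and let $\|\cdot\|$ be the $L_1(\nu)$ norm.

*Step 1: linearization.* We have
$$
\partial_yJ_m(f,y)=p_m(f)-P_f(Y>y\mid E=1,M=m).
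$$
Since $q$ is positive and continuous, $J_m(q,\cdot)$ is strongly convex, with a minimizer $y_m\in(0,1)$. For $f$ near $q$, the derivative of $J_m(f,\cdot)-J_m(q,\cdot)$ is uniformly $O(\|f-q\|)$. Hence
$$
\min_yJ_m(f,y)=J_m(f,y_m)+O(\|f-q\|^2).
$$

Put $k_m(y)=(y-y_m)_+$ and $\rho_e=n_e/n$, and define
$$
\psi(0,m,y)=\frac{y_m-\sum_{m'}y_{m'}p_{m'}(q)}{\rho_0},\qquad
\psi(1,m,y)=\frac{k_m(y)-\mathbb E_q\{k_m(Y)\mid E=1,M=m\}}{\rho_1P_q(M=m\mid E=1)}.
$$
Expanding the conditional mean as a ratio, and using $\|f-q\|\le2h(f,q)$, gives
$$
\theta_U(f)-\theta_U(q)=\int\psi f\,d\nu+O\{h^2(f,q)\}.\tag{G.1}
$$

*Step 2: smoothing.* Choose a smooth kernel $\kappa$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil+1$. Define $\psi_n$ like $\psi$, with $k_m$ replaced by its convolution with $\kappa$ at bandwidth $\zeta$.

Derivatives of order $j\ge1$ of this convolution are $O(\zeta^{1-j})$, so $\|q\psi_n\|_s=O(\zeta^{1-s})$. Assumption 1 therefore holds with $\delta_n$ a small constant times $\zeta^{s-1}$. Also $\psi_n-\psi\to0$ uniformly as $\zeta\to0$, so $\sigma_n$ has a positive limit.

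The smoothing changes $k_m(y)$ by $\zeta\chi\{(y-y_m)/\zeta\}$, where $\chi=\kappa*(\cdot)_+-(\cdot)_+$. The function $\chi$ is supported in $[-1,1]$, and $\chi''$ is $\kappa$ minus the unit point mass at zero. Integrating by parts twice shows that $\chi$ is orthogonal to polynomials of degree at most $\lceil s\rceil-1$. Taylor expansion of the densities at $y_m$ then gives
$$
\sup_{f\in\mathcal F}\Big|\int(\psi_n-\psi)f\,d\nu\Big|=O(\zeta^{s+2}).\tag{G.2}
$$

*Step 3: choice of bandwidth.* Take $\zeta=n^{-1/(2s+3)}$, so that (G.2) is $o(n^{-1/2})$. By (2) and $s>1$,
$$
\frac{d_n+1}{\delta_n\sqrt n}=O\Big(n^{-\frac{s-1}{2s+2}+\frac{s-1}{2s+3}}\Big)\to0 .
$$
Let $r_n^2$ be a large constant times $n^{-s/(s+1)}$. Then $nr_n^2-4d_n\to\infty$ and $r_n^2=o(n^{-1/2})$. Equations (G.1) and (G.2) give (4), and Theorem 3.3 applies. ∎
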